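# Gap-Free Error Bounds of Every Order for Smoothed Eigenvalues and Singular Values

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct an explicit smooth function that is uniformly within $\delta$ of the $m$th largest eigenvalue of a real symmetric $n\times n$ matrix. Its Taylor approximations of every order have error bounds independent of $m$ and of the eigenvalue gaps. In the Schatten $q$-norm, $2\le q\le\infty$, its $k$th derivative is $O((p/\delta)^{k-1})$ for fixed $k$, where $p=\min\{q,2+\ln n\}$. This order is optimal for all $k,n\ge2$ and all $m$, and the same holds for singular values. We also smooth every orthogonally invariant function that is Lipschitz in the spectral norm, with bounds that are dimension-free in the Frobenius norm. We apply the bounds to the unconstrained minimization of any eigenvalue of an affine matrix function, assuming this eigenvalue is bounded below. A deterministic method finds a Goldstein-type $\epsilon$-stationary point, with eigenvalues within $\delta$ of the $m$th treated as equal to it, using $O(p\,\delta^{-1}\epsilon^{-3/2})$ operator products. The exponent $3/2$ is optimal for deterministic methods when $m$, $n-m$ and the number of variables are large.

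**Key words.** Error bound, eigenvalue gap, smoothing, spectral function, nonconvex eigenvalue optimization, oracle complexity

## 1 Introduction

Complexity estimates for optimization methods rest on error bounds for first- and second-order approximations that hold uniformly along the iterates. For the $m$th largest eigenvalue $\lambda_m$ on the space $\mathcal S^n$ of real symmetric matrices, such bounds are hard to obtain. This function is nonsmooth at multiple eigenvalues, and it is nonconvex for $m>1$. We begin with the results closest to ours.

The first and second directional derivatives of $\lambda_m$ were found by Hiriart-Urruty and Ye [10] and Torki [20]; see [6] for the current second-order theory. With algorithms in view, Lu and Pong [14] bounded the errors of the corresponding approximations by multiples of $\|\Delta\|^2/r_m$ and $\|\Delta\|^3/r_m^2$ for perturbations with $\|\Delta\|<r_m/2$. Here $2r_m$ is the distance from $\lambda_m(X)$ to the nearest different eigenvalue. Optimization tends to drive eigenvalues together, and the bounds then degenerate.

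For $m=1$ the remedy is smoothing [18]; the factor $\min\{q,\ln n\}$ is familiar from the smoothing of convex functions [8]. For general $m$ one can smooth the two convex sums whose difference is $\lambda_m$, but the resulting estimates grow with $m$. Envelope constructions [3, 12] apply to all Lipschitz functions. However, they require global optimization and stop at a Lipschitz gradient. The second limitation is inherent, because some Lipschitz functions on the unit ball of $\ell_2$ are not uniform limits of functions with uniformly continuous second derivatives [16]. For vectors, Bao, Bucht and Schnelli [1] recently approximated the $m$th largest entry by a quantile of a sigmoid-smoothed counting function, with an error logarithmic in $n$. This is the Fermi level of statistical physics, and it is the construction closest to ours.

In this paper, we determine the cost of smoothing each eigenvalue, at every order and in every Schatten norm $\|\cdot\|_q$ with $2\le q\le\infty$. Let

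$$p=\min\{q,\,2+\ln n\}.\tag{1}$$

We construct a $C^\infty$ function $\mu_m$ with $|\mu_m-\lambda_m|\le\delta/2$ such that, for all $k\ge1$ and all $X,\Delta\in\mathcal S^n$,

$$|D^k\mu_m(X)[\Delta]|\le C_k\,(p/\delta)^{k-1}\|\Delta\|_q^k .$$

The constant $C_k$ depends only on $k$, and we prove a matching lower bound. The function $\mu_m$ is computed from the eigenvalues within $\delta$ of $\lambda_m$, and it equals $\lambda_m$ when there are no others. The main idea is to divide a smoothed eigenvalue count by one plus its own variance. The same idea smooths every orthogonally invariant function that is Lipschitz in the spectral norm.

We then minimize $\lambda_m$ of an affine matrix function. For general Lipschitz functions, randomized methods find a stationary point in the sense of Goldstein [7] in $O(\delta^{-1}\epsilon^{-3})$ steps [5, 21], and deterministic methods have no dimension-free guarantee [11]. We relax Goldstein's criterion by the eigenvalue tolerance of Cullum, Donath and Wolfe [4]. For the relaxed criterion we obtain the deterministic bound $O(p\,\delta^{-1}\epsilon^{-3/2})$ and show that the exponent of $\epsilon$ cannot be lowered. We do not show that the factor $p\,\delta^{-1}$ in this bound is optimal.

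Section 2 contains the notation and three lemmas. Section 3 proves the error bounds and their optimality, Section 4 treats eigenvalue optimization, and Section 5 treats singular values.

## 2 Notations and technical preliminaries

The eigenvalues of $X\in\mathcal S^n$ are $\lambda_1(X)\ge\cdots\ge\lambda_n(X)$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_q$ for the $\ell_q$-norm of the singular values. The $k$th derivative of $t\mapsto f(X+t\Delta)$ at $t=0$ is $D^kf(X)[\Delta]$. The letters $c,C$ denote positive absolute constants, and $c_k,C_k$ denote positive constants depending only on $k$. They may change from line to line.

If $p$ is given by (1), then $p=q$ or $n^{1/p}\le e$. Hence

$$\|\Delta\|_p\le e\|\Delta\|_q\quad\text{whenever }\operatorname{rank}\Delta\le n.\tag{2}$$

For $\delta>0$, let the columns of $U$ be orthonormal eigenvectors for all eigenvalues of $X$ within $\delta$ of $\lambda_m(X)$. In the spirit of [4], we set

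$$\partial_\delta\lambda_m(X):=\{UYU^T:\ Y\succeq0,\ \operatorname{tr}Y=1\}.$$

By [9], this is the Clarke subdifferential of $\lambda_m$ at the matrix obtained by moving these eigenvalues to $\lambda_m(X)$. That matrix is within $\delta$ of $X$ in the spectral norm.

Fix a real number $p\ge2$. For $|x|<1$, let

$$h(x):=\frac{px}{1-x^2},\qquad \varphi(x):=\frac1{1+e^{-h(x)}},$$

and put $\varphi=0$ on $(-\infty,-1]$ and $\varphi=1$ on $[1,\infty)$. Let $w:=\varphi(1-\varphi)$. Then $\varphi$ is $C^\infty$, $\varphi(-x)=1-\varphi(x)$, and $\varphi'\ge pw$. The smoothed count and its variance are

$$\Phi(X):=\operatorname{tr}\varphi(X),\qquad W(X):=\operatorname{tr}w(X).$$

Finally, $\chi$ is the distribution function whose density $\chi'(\theta)$ is proportional to $\exp(-1/(1-16\theta^2))$ on $(-\frac14,\frac14)$ and vanishes elsewhere.

**Lemma 1.** *Let $f'=g$, where $g$ is $C^\infty$ with compact support, and write $g(x)=\int\hat g(s)e^{\iota sx}ds$ with $\iota^2=-1$. Let $E$ be the spectral projector of $X\in\mathcal S^n$ for the support of $g$. Then, for $k\ge1$,*

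$$|D^k(\operatorname{tr}f)(X)[\Delta]|\le2k\,\|E\Delta\|_1\|\Delta\|^{k-1}\int|s|^{k-1}|\hat g(s)|\,ds .$$

*Proof.* Let $B$ be the $k$th derivative of $\operatorname{tr}f$ at $X$, viewed as a symmetric $k$-linear form. The gradient of $\operatorname{tr}f$ is $g(X)=\int\hat g(s)e^{\iota sX}ds$. By Duhamel's formula, the $(k-1)$th derivative of $X\mapsto e^{\iota sX}$ has multilinear norm at most $|s|^{k-1}$ in the spectral norm. Therefore

$$|B[\Delta_1,\dots,\Delta_k]|\le\|\Delta_1\|_1\|\Delta_2\|\cdots\|\Delta_k\|\int|s|^{k-1}|\hat g(s)|\,ds.\tag{3}$$

Let $\Delta_0=(I-E)\Delta(I-E)$. For small $t$, the perturbation $t\Delta_0$ moves only eigenvalues outside the support of $g$, where $f$ is locally constant. Thus $B[\Delta_0,\dots,\Delta_0]=0$. Replace $\Delta_0$ by $\Delta$ in one argument at a time. The claim follows from (3), since $\|\Delta_0\|\le\|\Delta\|$ and $\|\Delta-\Delta_0\|_1\le2\|E\Delta\|_1$. ∎

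The next lemma shows that $1+W$ controls all derivatives of $\Phi$ and of $W$ itself, however many eigenvalues cluster.

**Lemma 2.** *Let $E$ be the spectral projector of $X$ for $(-1,1)$. If $\|\Delta\|_p\le1$ and $k\ge1$, then*

$$|D^k\Phi(X)[\Delta]|+|D^kW(X)[\Delta]|\le C_k\,p^k\,(1+W(X))\,\|E\Delta\|_p .$$

*Proof.* Let $f$ be $\varphi$ or $w$. On $(-1,1)$ we have $f'=h'\cdot r(h)$, where $r$ is the first or second derivative of the logistic function. In both cases $|r^{(i)}(t)|\le C_ie^{-|t|}$. Fix a $C^\infty$ function $\zeta$ with compact support in $(-1,1)$ such that $\sum_{\ell\in\mathbb Z}\zeta(t-\ell)=1$. Define

$$g_\ell:=h'\,r(h)\,\zeta(h-\ell),\qquad \omega_\ell:=p\,(1+|\ell|/p)^2,$$

so that $f'=\sum_\ell g_\ell$.

We have

$$(1-x^2)^{-1}\le1+|h|/p\le2(1-x^2)^{-1},\qquad h'\ge p(1-x^2)^{-2},\qquad |h^{(i)}|\le C_i\,p(1-x^2)^{-i-1}.$$

On the interval where $|h-\ell|<1$, it follows that $h'\ge c\,\omega_\ell$ and $|h^{(i)}|\le C_i\omega_\ell^i$ for $i\ge1$. Hence $g_\ell$ is supported in an interval of length at most $C/\omega_\ell$, and $|g_\ell^{(i)}|\le C_ie^{-|\ell|}\omega_\ell^{i+1}$. Integration by parts gives $|\hat g_\ell(s)|\le C_ke^{-|\ell|}\min\{1,(\omega_\ell/|s|)^{k+1}\}$, and so

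$$\int|s|^{k-1}|\hat g_\ell(s)|\,ds\le C_ke^{-|\ell|}\omega_\ell^k.\tag{4}$$

These bounds are summable in $\ell$, so (3) justifies termwise differentiation.

Let $E_\ell$ be the spectral projector of $X$ for the support of $g_\ell$, and let $K_\ell$ be its rank. Then $\|E_\ell\Delta\|_1\le K_\ell^{1-1/p}\|E\Delta\|_p$. Each eigenvalue lies in at most two of the supports, and $w\ge e^{-|h|}/4$ on $(-1,1)$. Thus $\sum_\ell e^{-|\ell|}K_\ell\le CW(X)$. Young's inequality $a^{1-1/p}\le a+1/p$ now yields

$$\sum_\ell e^{-|\ell|}\omega_\ell^kK_\ell^{1-1/p}\le p^k\sum_\ell e^{-|\ell|/p}\Big(1+\frac{|\ell|}p\Big)^{2k}\Big(e^{-|\ell|}K_\ell+\frac1p\Big)\le C_kp^k(W(X)+1).$$

Applying Lemma 1 and (4) to each $g_\ell$ and summing, we obtain the result. ∎

The last lemma is needed only in Section 4.2.

**Lemma 3.** *Let $a_0,\dots,a_T$ be real numbers with $|a_0|,|a_1|\le0.005$. Suppose that*

$$a_{j+1}-2a_j+a_{j-1}\le0.01-\min\{a_j^2,\tfrac14\}$$

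*whenever $1\le j<T$ and $a_j\le\frac12$. Then $a_T\le\frac12$.*

*Proof.* Suppose not. Let $l+1$ be the first index with $a_{l+1}>\frac12$, and put $v_j=a_{j+1}-a_j$. Let $i\ge0$ be the smallest index such that $v_i,\dots,v_l>0$. Then $v_i\le0.01$ and $a_i\ge-0.1$. This is immediate if $i=0$, and otherwise it follows from $v_{i-1}\le0<v_i$.

For $i<j\le l$ we have $v_j\le v_{j-1}+0.01$, so $v_j^2-v_{j-1}^2\le0.02v_j$. Also $v_i^2\le0.02v_i$. If $i<l$, summation gives $v_{l-1}^2\le0.02(a_l-a_i)\le0.012$. If $i=l$, then $v_{l-1}\le0$. In either case $v_l\le0.12-\min\{a_l^2,\frac14\}$. This forces $a_l>0.38$ and then $v_l<0$, a contradiction. ∎

## 3 Error bounds for approximations of smoothed eigenvalues

Throughout this section, $1\le m\le n$.

### 3.1 Error bounds for a single eigenvalue

For $y\in\mathbb R$, define the normalized count

$$R_m(X,y):=\frac{\Phi(X-yI)-m+\frac12}{1+W(X-yI)}.$$

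The following proposition shows that $R_m$ locates $\lambda_m$.

**Proposition 1.** *Let $X\in\mathcal S^n$ and $\mathcal Y:=\{y:|R_m(X,y)|\le\frac14\}$.*

*(i) $R_m(X,y)\ge\frac12$ if $y\le\lambda_m(X)-1$, and $R_m(X,y)\le-\frac12$ if $y\ge\lambda_m(X)+1$.*

*(ii) For $y\in\mathcal Y$, the matrix $\nabla_XR_m(X,y)$ is positive semidefinite. Its range is spanned by eigenvectors of $X$ whose eigenvalues are within $1$ of $y$.*

*(iii) $\mathcal Y$ is an interval of length at most $7/p$.*

*Proof.* Write $\varphi_i=\varphi(\lambda_i(X)-y)$, $W=W(X-yI)$ and $R=R_m(X,y)$. Let $M$ be the numerator of $R$.

If $y\le\lambda_m(X)-1$, then $\varphi_i=1$ for $i\le m$, so $M=\frac12+\sum_{i>m}\varphi_i\ge\frac12+W$. If $y\ge\lambda_m(X)+1$, then $\varphi_i=0$ for $i\ge m$, so $M=-\frac12-\sum_{i<m}(1-\varphi_i)\le-\frac12-W$. This proves (i).

Since $w'=(1-2\varphi)\varphi'$, we have, with $Y=X-yI$,

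$$\nabla_XR=\frac{\varphi'(Y)\,[\,I-R\,(I-2\varphi(Y))\,]}{1+W}.\tag{5}$$

For $y\in\mathcal Y$ the bracket is at least $\frac34I$, which gives (ii).

The sum $\sum_i\varphi_i$ is within $\sum_i\min\{\varphi_i,1-\varphi_i\}\le2W$ of an integer. Hence $|M|\ge\frac12-2W$. On $\mathcal Y$ we also have $|M|\le(1+W)/4$, so $W\ge\frac19$ there. By (5) and $\varphi'\ge pw$,

$$-\partial_yR=\operatorname{tr}\nabla_XR\ge\frac34\cdot\frac{pW}{1+W}\ge\frac{3p}{40}\quad\text{on }\mathcal Y.$$

Thus $R$ crosses $[-\frac14,\frac14]$ exactly once, on an interval of length at most $20/(3p)$. ∎

For $\delta>0$, we define the *smoothed eigenvalue*

$$\mu_m(X):=\frac\delta2\left(y_0+\int_{y_0}^\infty\chi\big(R_m(2X/\delta,\,y)\big)\,dy\right),\tag{6}$$

where $y_0\le\lambda_m(2X/\delta)-1$. By Proposition 1(i), the integral is finite and $\mu_m$ does not depend on $y_0$. Our main theorem is the following.

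**Theorem 1.** *Let $p\ge2$ and $\delta>0$. The function $\mu_m$ is $C^\infty$ on $\mathcal S^n$, and the following hold for all $X,\Delta\in\mathcal S^n$.*

*(i) $|\mu_m(X)-\lambda_m(X)|\le\delta/2$. If $|\lambda_i(X)-\lambda_m(X)|\ge\delta$ for all $i\ne m$, then $\mu_m(X)=\lambda_m(X)$.*

*(ii) $\nabla\mu_m(X)\in\partial_\delta\lambda_m(X)$.*

*(iii) $|D^k\mu_m(X)[\Delta]|\le C_k(p/\delta)^{k-1}\|\Delta\|_p^k$ for every $k\ge1$.*

*Proof.* By scaling, we may take $\delta=2$. Locally in $X$, the integral in (6) runs over a fixed compact interval and has a smooth integrand. So $\mu_m$ is $C^\infty$, and we may differentiate under the integral sign.

The integrand lies in $[0,1]$. It equals $1$ for $y\le\lambda_m(X)-1$ and $0$ for $y\ge\lambda_m(X)+1$. This gives the first claim in (i). Under the separation assumption, $R_m(X,y)$ is an odd function of $y-\lambda_m(X)$ on $(-1,1)$. The second claim then follows from $\chi(-\theta)=1-\chi(\theta)$.

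Next, $\nabla\mu_m(X)=\int_{\mathcal Y}\chi'(R_m)\nabla_XR_m\,dy$. By Proposition 1, this matrix is positive semidefinite and involves only eigenvalues within $2$ of $\lambda_m(X)$. Its trace is $1$ because $\mu_m(X+tI)=\mu_m(X)+t$. This proves (ii).

Finally, let $\|\Delta\|_p=1$ and $y\in\mathcal Y$. Differentiate the identity $(1+W)R_m=\Phi-m+\frac12$ repeatedly along $\Delta$. Using Lemma 2 and $|R_m|\le\frac14$, we get $|D^iR_m[\Delta]|\le C_ip^i$ by induction on $i$. The chain rule gives $|D^k(\chi\circ R_m)[\Delta]|\le C_kp^k$. This derivative vanishes for $y\notin\mathcal Y$, so (iii) follows from Proposition 1(iii). ∎

Taylor's theorem and (2) now give gap-free counterparts of the bounds in [14].

**Corollary 1.** *Let $2\le q\le\infty$ and let $p$ be given by (1). For all $X,\Delta\in\mathcal S^n$ and $k\ge1$,*

$$\Big|\mu_m(X+\Delta)-\sum_{i=0}^k\frac1{i!}D^i\mu_m(X)[\Delta]\Big|\le C_k\Big(\frac p\delta\Big)^k\|\Delta\|_q^{k+1}.$$

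### 3.2 Optimality of the error bounds

The next theorem assumes no invariance, monotonicity or Lipschitz continuity of the approximating function.

**Theorem 2.** *Let $n,k\ge2$, let $2\le q\le\infty$, and let $p$ be given by (1). Suppose that $f$ is $C^k$ on $\mathcal S^n$, that $|f-\lambda_m|\le\delta$, and that $|D^kf(X)[\Delta]|\le L\|\Delta\|_q^k$ for all $X,\Delta$. Then $L\ge c_k(p/\delta)^{k-1}$.*

*Proof.* Passing to $-f(-X)$ and the index $n-m+1$ if necessary, we may assume that $n':=n-m+1\ge(n+1)/2$. Let $r=\lfloor\min\{q,\log_2n'\}\rfloor$. Then $r\ge1$ and $r\ge cp$.

Select $2^r$ diagonal positions. Let $\Delta_1,\dots,\Delta_r$ be diagonal matrices whose entries in these positions run through all of $\{\pm1\}^r$, and which vanish elsewhere. Then $\|\Delta_i\|_q=2^{r/q}\le2$. Let $X_0$ be diagonal, with zeros in the selected positions, $m-1$ entries equal to a large number $b$, and the remaining entries equal to $-b$. Whenever $\sum_i|y_i|\le b$,

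$$\lambda_m\Big(X_0+\sum_iy_i\Delta_i\Big)=\sum_i|y_i|.$$

Let the random variable $\xi$ take each even value $j\in\{0,\dots,k\}$ with probability $2^{1-k}\binom kj$. Define $\xi'$ in the same way with the odd values. For any function $u$, the quantity $\mathbb Eu(\xi)-\mathbb Eu(\xi')$ is $\pm2^{1-k}$ times a $k$th finite difference of $u$. In particular, it vanishes for affine $u$. Hence $\mathbb E|\xi-1|-\mathbb E|\xi'-1|=2^{2-k}$.

Put $a=2^k\delta/r$. Take the $y_i$ first as independent copies of $a(\xi-1)$, and then as independent copies of $a(\xi'-1)$. The two expected values of $\lambda_m$ differ by $ra2^{2-k}=4\delta$. So those of $f$ differ by at least $2\delta$. On the other hand, changing the law of a single $y_i$ changes the expected value of $f$ by at most $2^{1-k}L(2a)^k=2La^k$. Thus $\delta\le rLa^k$, that is, $L\ge2^{-k^2}(r/\delta)^{k-1}$. ∎

### 3.3 Error bounds for functions of all eigenvalues

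We next treat functions that may depend on the whole ordered spectrum. No convexity is required.

**Theorem 3.** *Let $F:\mathcal S^n\to\mathbb R$ be invariant under orthogonal similarity, with $|F(X)-F(X')|\le\|X-X'\|$. For any $p\ge2$ and $\delta>0$, there is an invariant $C^\infty$ function $\tilde F$ with $|\tilde F-F|\le\delta$ such that, for all $X,\Delta$ and $k\ge1$,*

$$|D^k\tilde F(X)[\Delta]|\le\frac{C_k\,p^k}{\delta^{k-1}}\Big(2+\frac{\lambda_1(X)-\lambda_n(X)}\delta\Big)^{k(\frac12-\frac1p)}\|\Delta\|_p^k .$$

For $p=2$ the bound is $C_k\delta^{1-k}\|\Delta\|_2^k$ on all of $\mathcal S^n$. For $p=2+\ln n$, it gives a spectral-norm bound that is polylogarithmic in $n$ on bounded sets.

*Proof.* We again take $\delta=2$. Let $\theta_j$, $j\in\mathbb Z$, be independent random variables with density $\chi'$. Put $\Phi_j=\Phi(X-2jI)$, $W_j=W(X-2jI)$, and

$$\xi_j:=\Phi_j+\theta_j(1+W_j),\qquad\Lambda_m:=1+2\max\{j:\xi_j>m-\tfrac12\}.$$

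The inequality $\xi_j>m-\frac12$ is equivalent to $R_m(X,2j)+\theta_j>0$. By Proposition 1(i), it holds if $\lambda_m(X)\ge2j+1$ and fails if $\lambda_m(X)\le2j-1$. Therefore $|\Lambda_m-\lambda_m(X)|<2$ for every $m$ and every outcome. Also $\Lambda_1\ge\cdots\ge\Lambda_n$. Hence

$$|F(\operatorname{Diag}\Lambda)-F(X)|\le2.\tag{7}$$

We set $\tilde F(X):=\mathbb EF(\operatorname{Diag}\Lambda)$.

Near a given $X$, only the finitely many $j$ with $2j$ within distance $2$ of the spectrum matter. For all other $j$, the count $\Phi_j$ is a constant integer and $W_j=0$. The density of $\xi_j$ is

$$\pi_j(\xi_j)=\frac1{1+W_j}\,\chi'\Big(\frac{\xi_j-\Phi_j}{1+W_j}\Big),$$

which is smooth in $(X,\xi_j)$. So $\tilde F$ is $C^\infty$. Let $\pi$ be the product of the relevant densities. Its derivatives in $X$ integrate to zero and vanish where $\pi$ does. By (7) and the Cauchy–Schwarz inequality,

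$$|D^k\tilde F(X)[\Delta]|\le2\,\big(\mathbb E\,(D^k\pi[\Delta]/\pi)^2\big)^{1/2}.\tag{8}$$

Let $\|\Delta\|_p=1$. Let $E_j$ be the spectral projector of $X$ for $(2j-1,2j+1)$, and put $a_j=\|E_j\Delta\|_p\le1$. For $i\ge1$, the random variable $S_{j,i}:=D^i\pi_j[\Delta]/\pi_j$ has mean zero. By Lemma 2 and the chain rule,

$$|S_{j,i}|\le C_i\,p^ia_j\sum_{l=0}^i\frac{|\chi^{(l+1)}(\theta_j)|}{\chi'(\theta_j)}.$$

The quotients are absolute values of rational functions with poles only at $\pm\frac14$, so they have finite second moments. Thus $\mathbb ES_{j,i}^2\le C_ip^{2i}a_j^2$.

By Leibniz's rule, $D^k\pi[\Delta]/\pi$ is a sum of products $\prod_{j\in\mathcal K}S_{j,i_j}$ with multinomial coefficients, where $i_j\ge1$ and $\sum_{j\in\mathcal K}i_j=k$. Products belonging to different sets $\mathcal K$ are orthogonal, by independence. Consequently,

$$\mathbb E\,(D^k\pi[\Delta]/\pi)^2\le C_kp^{2k}\sum_{s=1}^k\Big(\sum_ja_j^2\Big)^s.\tag{9}$$

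The projectors $E_j$ are mutually orthogonal. The pinching inequality therefore gives

$$\sum_ja_j^p=\sum_j\operatorname{tr}(E_j\Delta^2E_j)^{p/2}\le1.$$

At most $\nu:=2+(\lambda_1(X)-\lambda_n(X))/2$ of the $a_j$ are nonzero. So $\sum_ja_j^2\le\nu^{1-2/p}$ by Hölder's inequality. The theorem follows from (8) and (9). ∎

## 4 Complexity of eigenvalue optimization

In this section, we consider

$$\min_{x\in\mathbb R^d}F(x):=\lambda_m(A(x)),\qquad A(x):=A_0+\mathcal Ax,$$

where $\mathcal A:\mathbb R^d\to\mathcal S^n$ is linear with adjoint $\mathcal A^*$. For a given $2\le q\le\infty$, we assume that

$$\|\mathcal Ax\|_q\le G\|x\|\ \text{ for all }x,\qquad F(0)-\inf F\le\Gamma.\tag{10}$$

We call $x$ *$(\delta,\epsilon)$-stationary* if $\|\mathcal A^*P\|\le\epsilon$ for some

$$P\in\operatorname{conv}\bigcup_{\|x'-x\|\le\delta/G}\partial_\delta\lambda_m(A(x')).$$

If all other eigenvalues stay farther than $\delta$ from $\lambda_m$ on this ball, this is exactly Goldstein's criterion [7]. In general it is weaker.

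A *product* is one application of $\mathcal A$ to a vector or of $\mathcal A^*$ to a matrix. Computations with known matrices are taken to be exact and are not counted. In our method these are eigenvalue decompositions and the one-dimensional integrals arising from (5) and (6).

### 4.1 An upper bound

We apply to $\mu_m\circ A$ a restarted heavy-ball method without friction. The method and its energy estimate follow Marumo and Takeda [15]; see also [5] for Goldstein stationarity of smooth functions. Theorem 1 is what makes them applicable to $\lambda_m$.

**Theorem 4.** *Assume (10), let $p$ be given by (1), and let $\delta>0$ and $0<\epsilon\le G$. A deterministic method finds a $(\delta,\epsilon)$-stationary point $x$ with $F(x)\le F(0)+\delta$ using at most*

$$C\,p\,\Big(1+\frac\Gamma\delta\Big)\Big(\frac G\epsilon\Big)^{3/2}$$

*products.*

*Proof.* Let $f=\mu_m\circ A$ and $\rho=\delta/(pG)$. By Theorem 1 and (2), there is an absolute constant $\kappa\ge1$ such that $L:=\kappa G/\rho$ satisfies

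$$|D^2f(x)[v]|\le L\|v\|^2,\qquad|D^3f(x)[v]|\le(L/\rho)\|v\|^3.$$

Also $f(0)-\inf f\le\Gamma+\delta$. Let $K=\lceil(\kappa G/\epsilon)^{1/2}\rceil$.

An epoch starts from a point $x_0$ with $v_0=0$; the first epoch starts from the origin. For $j=0,\dots,K-1$, compute

$$v_{j+1}=v_j-\nabla f(x_j)/L,\qquad x_{j+1}=x_j+v_{j+1}.$$

As soon as $\|v_{j+1}\|>\rho/K$, start a new epoch from whichever of $x_j,x_{j+1}$ has the smaller value of $f$. If this does not happen, return $x_0$.

By the error bound for the trapezoidal rule,

$$f(x_i)-f(x_{i-1})\le\frac L2\langle v_{i-1}-v_{i+1},v_i\rangle+\frac L{12\rho}\|v_i\|^3.$$

Suppose that a restart occurs at step $j$. Summing over $1\le i\le j$ and using $\|v_i\|\le\rho/K$, we obtain

$$f(x_j)-f(x_0)\le-\frac L2\langle v_j,v_{j+1}\rangle+\frac{L\rho^2}{12K^2}.$$

The first-order error bound gives

$$f(x_{j+1})-f(x_j)\le L\langle v_j,v_{j+1}\rangle-\frac L2\|v_{j+1}\|^2.$$

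Adding half of this inequality to the previous one yields

$$\frac{f(x_j)+f(x_{j+1})}2\le f(x_0)-\frac{L\rho^2}{6K^2}=f(x_0)-\frac{\kappa\delta}{6pK^2}.$$

So there are at most $1+6pK^2(1+\Gamma/\delta)$ epochs. Each uses at most $2K+2$ products.

In the last epoch, $x_0,\dots,x_{K-1}$ lie within $\rho\le\delta/G$ of $x_0$, and

$$\Big\|\frac1K\sum_{j<K}\nabla f(x_j)\Big\|=\frac{L\|v_K\|}K\le\frac{\kappa G}{K^2}\le\epsilon.$$

By Theorem 1(ii), $x_0$ is $(\delta,\epsilon)$-stationary. Finally, $F(x_0)\le f(0)+\delta/2\le F(0)+\delta$. ∎

If the Hessian of $f$ is also used, the convex hull can be avoided. Cubic regularization [19] then needs $O(p(1+\Gamma/\delta)(G/\epsilon)^{3/2})$ iterations to find a point $x$ and a single matrix $P\in\partial_\delta\lambda_m(A(x))$ with $\|\mathcal A^*P\|\le\epsilon$.

### 4.2 A lower bound

We build a chain of variables that a method can discover only one at a time. Nonconvex chains of this kind appear in [2], and quadratic chains are inserted between nonconvex links in [13]. Here the chain has to be realized as an eigenvalue of an affine matrix function.

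Let $\delta\le0.01$ be a small absolute constant, to be fixed below. For an integer $N\ge2/\delta$, put $T=\lfloor\delta N^2/2\rfloor$ and $J=TN$. For $y\in\mathbb R^J$, let $z_i=y_{iN}$ for $1\le i\le T$. Let $s_0=0$, let $s_j=N^{-1/2}y_j$ if $N$ divides $j\ge1$, and let $s_j=y_j$ otherwise. Define

$$B(y):=\begin{pmatrix}-2N^{-1/2}y_1&b(y)^T\\ b(y)&H(y)\end{pmatrix}\in\mathcal S^n,$$

where $H(y)$ is block diagonal. Its blocks, and the corresponding parts of $b(y)$, are as follows.

- For $1\le j\le J$, there is a block $(-1)$, with entry $s_j-s_{j-1}$ in $b$.
- For $1\le i\le T$, there is a block $\begin{pmatrix}-1&0&0\\0&-1&z_i\\0&z_i&1\end{pmatrix}$, with entries $N^{-1}z_i(\sqrt3,1,2)$ in $b$.
- The remaining blocks are $(1)$ or $(-1)$, with zero entries in $b$. They are chosen so that $H(0)$ has exactly $m-1$ positive entries, which is possible if $m,n-m\ge4J$.

**Proposition 2.** *There is an absolute constant $\delta$ for which $F:=\lambda_m\circ B$ has the following properties.*

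*(i) $\|B(y)-B(0)\|_2\le4\|y\|$, $F(0)=0$, and $F\ge-\delta$.*

*(ii) Suppose that $F(y)\le\delta$ and $y_{J-N}=y_J=0$. On the ball of radius $\delta/4$ about $y$, all other eigenvalues are farther than $\delta$ from the $m$th. Every convex combination of gradients of $F$ on this ball has norm at least $cN^{-2}$.*

*Proof.* The Frobenius bound follows by summing squares, using $N\ge2$. For every $y$, the matrix $H(y)$ has $m-1$ eigenvalues in $[1,\infty)$ and the others in $(-\infty,-1]$. By interlacing, only $\lambda_m(B(y))$ can lie in $(-1,1)$.

For $|t|<1$, the inertia formula for Schur complements shows that $F(y)-t$ has the sign of $\psi(y,t)-t$, where

$$\psi(y,t):=-2N^{-1/2}y_1+b^T(tI-H)^{-1}b.$$

Inverting the blocks gives

$$\Psi(y,t):=(1+t)\psi(y,t)=-\frac{2(1+t)y_1}{\sqrt N}+\sum_{j=1}^J(s_j-s_{j-1})^2+\frac1{N^2}\sum_{i=1}^TV(z_i,t),\tag{11}$$

$$V(z,t):=3z^2-\frac{(1+t)z^2(3+5t+4z)}{1+z^2-t^2}.$$

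In particular, $V(z,0)=(3z^4-4z^3)/(1+z^2)\ge-1$. Treating $|z|\le\frac12$ and $z\le-\frac12$ separately, we find that

$$\partial_zV(z,0)=\frac{z^2(6z^3-4z^2+12z-12)}{(1+z^2)^2}\le-2\min\{z^2,\tfrac14\}\quad\text{for }z\le\tfrac12.\tag{12}$$

For $|t|\le\frac12$, the fraction in $V$ grows at most linearly in $z$. Thus $V\ge z^2-C$, and $\partial_z^2V$ and $\partial_t\partial_zV$ are bounded.

For $-1<t\le0$ we have $\psi(y,t)\ge\psi(y,0)\ge-1/N-T/N^2\ge-\delta$. This gives $F\ge-\delta$ and proves (i).

Now let $y'$ lie in the ball in (ii). Then $t:=F(y')\in[-\delta,2\delta]$, so the separation claim holds and $\psi(y',t)=t$. Together with (11) and $V\ge z^2-C$, this equation yields $\|b(y')\|\le C$. Implicit differentiation gives

$$\nabla F(y')=\frac{\nabla_y\Psi(y',t)}{(1+t)\,(1+\|(tI-H)^{-1}b\|^2)},$$

and the denominator is at most $C$. It therefore suffices to bound from below the norm of

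$$g=\sum_l\beta_l\nabla_y\Psi(y^l,t_l),$$

where the $\beta_l$ are convex weights, the $y^l$ lie in the ball, and $t_l=F(y^l)$.

Let bars denote averages with the weights $\beta_l$. Put $\bar z_0:=1+\bar t$, and reset $\bar s_0:=N^{-1/2}\bar z_0$, which absorbs the linear term in (11). Let $d_j=\bar s_j-\bar s_{j-1}$. If $N$ does not divide $j$, then $g_j=2(d_j-d_{j+1})$. So for $(i-1)N<j\le iN$, each $d_j$ is within $\sqrt N\|g\|/2$ of the mean value $N^{-3/2}(\bar z_i-\bar z_{i-1})$. For $1\le i<T$ we also have

$$g_{iN}=2N^{-1/2}(d_{iN}-d_{iN+1})+N^{-2}\sum_l\beta_l\,\partial_zV(z_i^l,t_l).$$

The last sum is within $C\delta$ of $\partial_zV(\bar z_i,0)$. Combining these facts, we obtain

$$\bar z_{i-1}-2\bar z_i+\bar z_{i+1}\le\tfrac12\partial_zV(\bar z_i,0)+C\delta+\tfrac32N^2\|g\|.$$

Fix $\delta$ so that $C\delta\le0.005$ here, and suppose that $\|g\|\le N^{-2}/300$. Since $|\bar z_T|,|\bar z_{T-1}|\le\delta/4$, (12) shows that Lemma 3 applies to $a_j=\bar z_{T-j}$. It gives $\bar z_0\le\frac12$, whereas $\bar z_0\ge1-\delta$. This contradiction proves (ii). ∎

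We now hide the chain by adaptively chosen rotations, as in [17].

**Theorem 5.** *Let $2\le q\le\infty$, $\Gamma\ge\delta>0$, $0<\epsilon\le cG$, and $\min\{d,m,n-m\}\ge C(G/\epsilon)^3$. Consider any deterministic method that knows $A_0$ and accesses $\mathcal A$ through products. On some instance satisfying (10), it needs at least $c(G/\epsilon)^{3/2}$ products to return a $(\delta,\epsilon)$-stationary point $x$ with $F(x)\le F(0)+\delta$.*

*Proof.* By rescaling the matrices and the variables, we may assume that $G=4$ and that $\delta$ is the constant in Proposition 2. Let $N$ be the largest integer for which the lower bound $cN^{-2}$ in that proposition exceeds $\epsilon$. Then $J$ is of order $\epsilon^{-3/2}$. Write $B(y)=B(0)+\sum_jy_jB_j$. We take

$$A_0=B(0),\qquad\mathcal Ax=\sum_{j=1}^J\langle u_j,x\rangle\,QB_jQ^T,$$

where $u_1,\dots,u_J$ are orthonormal and $Q$ is an orthogonal matrix that commutes with $B(0)$. The first column of $Q$ is the first coordinate vector. Then $A(x)$ is similar to $B(y)$ with $y_j=\langle u_j,x\rangle$, so (10) holds.

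Let $\mathcal I_j$ consist of the index of the $j$th block $(-1)$ and, if $j=iN$, the three indices of the $i$th $3\times3$ block. Put $\mathcal I_{J+1}=\emptyset$. Apart from the corner entry of $B_1$, every nonzero entry of $B_j$ is off-diagonal and has an index in $\mathcal I_j\cup\mathcal I_{j+1}$.

We allow the $t$th query to request both $\mathcal Ax_t$ and $\mathcal A^*P_t$. On receiving it, we choose $u_t$ orthogonal to $u_1,\dots,u_{t-1}$ and to $x_1,\dots,x_t$. We then choose the columns of $Q$ indexed by $\mathcal I_t$, one at a time, in the appropriate eigenspaces of $B(0)$. Each new column is taken orthogonal to $v,P_1v,\dots,P_tv$ for every column $v$ chosen before. There are at most $CJ^2$ such conditions, so the dimension assumption makes these choices possible.

With these choices, $\langle u_j,x_t\rangle=0$ for $j\ge t$. Also $\langle QB_jQ^T,P_t\rangle=0$ for $j\ge t$, except for the known contribution of the corner entry when $j=t=1$. So both answers are determined by the choices already made.

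Suppose that the method stops after fewer than $J-N$ queries. Treat its output as the next query. Continue with zero queries up to step $J$, and complete $Q$ within the eigenspaces of $B(0)$. The output then satisfies $y_{J-N}=y_J=0$. By Proposition 2(ii), it cannot meet both requirements. ∎

**Corollary 2.** *Fix $2\le q<\infty$ and $\Gamma/\delta\ge1$. Over all $d,n,m$ and all instances satisfying (10), the deterministic product complexity of finding a $(\delta,\epsilon)$-stationary point with $F(x)\le F(0)+\delta$ is $\Theta((G/\epsilon)^{3/2})$ as $\epsilon/G\to0$.*

## 5 Error bounds for approximations of smoothed singular values

Let $Z\in\mathbb R^{n_1\times n_2}$ and $n=\min\{n_1,n_2\}$. For $1\le m\le n$, the $m$th largest singular value satisfies

$$\sigma_m(Z)=\lambda_m(\hat Z),\qquad\hat Z:=\begin{pmatrix}0&Z\\Z^T&0\end{pmatrix}.$$

**Theorem 6.** *Let $2\le q\le\infty$ and $\delta>0$, and let $p$ be given by (1) with $n=\min\{n_1,n_2\}$. Define $\tilde\sigma_m(Z):=\mu_m(\hat Z)$.*

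*(i) The function $\tilde\sigma_m$ is $C^\infty$ and $|\tilde\sigma_m-\sigma_m|\le\delta/2$. For all $Z,E$ and $k\ge1$,*

$$|D^k\tilde\sigma_m(Z)[E]|\le C_k(p/\delta)^{k-1}\|E\|_q^k .$$

*(ii) Let $n,k\ge2$. If $f$ is $C^k$, $|f-\sigma_m|\le\delta$, and $|D^kf(Z)[E]|\le L\|E\|_q^k$ for all $Z,E$, then $L\ge c_k(p/\delta)^{k-1}$.*

*Proof.* By (2), $\|\hat E\|_p=2^{1/p}\|E\|_p\le\sqrt2\,e\|E\|_q$. So (i) follows from Theorem 1.

For (ii), recall that the proof of Theorem 2 compares $f$ with $\lambda_m$ only on a bounded set of matrices $X\in\mathcal S^n$. Choose $\tau$ so large that $X+\tau I\succ0$ on this set. Let $Z(X)$ be $X+\tau I$ padded with zeros to size $n_1\times n_2$. Then $\sigma_m(Z(X))=\lambda_m(X)+\tau$ on this set, and that proof applies to $X\mapsto f(Z(X))-\tau$. ∎

## References

[1] Z. Bao, T. Bucht and K. Schnelli. Order statistics for edge eigenvectors of Wigner matrices. arXiv:2606.17425 (2026).

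[2] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points II: first-order methods. *Mathematical Programming* 185, pp. 315–355 (2021).

[3] M. Cepedello Boiso. On regularization in superreflexive Banach spaces by infimal convolution formulas. *Studia Mathematica* 129, pp. 265–284 (1998).

[4] J. Cullum, W. E. Donath and P. Wolfe. The minimization of certain nondifferentiable sums of eigenvalues of symmetric matrices. *Mathematical Programming Study* 3, pp. 35–55 (1975).

[5] A. Cutkosky, H. Mehta and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *International Conference on Machine Learning* (2023).

[6] C. Ding, E. Sarabi and S. Wang. Twice epi-differentiability of spectral functions and its applications. arXiv:2602.05357 (2026).

[7] A. A. Goldstein. Optimization of Lipschitz continuous functions. *Mathematical Programming* 13, pp. 14–22 (1977).

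[8] C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity* 31, pp. 1–14 (2015).

[9] J.-B. Hiriart-Urruty and A. S. Lewis. The Clarke and Michel–Penot subdifferentials of the eigenvalues of a symmetric matrix. *Computational Optimization and Applications* 13, pp. 13–23 (1999).

[10] J.-B. Hiriart-Urruty and D. Ye. Sensitivity analysis of all eigenvalues of a symmetric matrix. *Numerische Mathematik* 70, pp. 45–72 (1995).

[11] M. I. Jordan, G. Kornowski, T. Lin, O. Shamir and M. Zampetakis. Deterministic nonsmooth nonconvex optimization. *Conference on Learning Theory* (2023).

[12] J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel Journal of Mathematics* 55, pp. 257–266 (1986).

[13] H. Li, Y. Tian, J. Zhang and A. Jadbabaie. Complexity lower bounds for nonconvex-strongly-concave min-max optimization. *Advances in Neural Information Processing Systems* 34 (2021).

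[14] Z. Lu and T. K. Pong. Error bounds for first- and second-order approximations of eigenvalues and singular values. Manuscript (2011).

[15] N. Marumo and A. Takeda. Universal heavy-ball method for nonconvex optimization under Hölder continuous Hessians. arXiv:2303.01073 (2023).

[16] A. S. Nemirovskii and S. M. Semenov. On polynomial approximation of functions on Hilbert space. *Mathematics of the USSR-Sbornik* 21, pp. 255–277 (1973).

[17] A. S. Nemirovsky. Information-based complexity of linear operator equations. *Journal of Complexity* 8, pp. 153–175 (1992).

[18] Yu. Nesterov. Smoothing technique and its applications in semidefinite optimization. *Mathematical Programming* 110, pp. 245–259 (2007).

[19] Yu. Nesterov and B. T. Polyak. Cubic regularization of Newton method and its global performance. *Mathematical Programming* 108, pp. 177–205 (2006).

[20] M. Torki. Second-order directional derivatives of all eigenvalues of a symmetric matrix. *Nonlinear Analysis* 46, pp. 1133–1150 (2001).

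[21] J. Zhang, H. Lin, S. Jegelka, S. Sra and A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. *International Conference on Machine Learning* (2020).
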